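\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Complete Kernel Probers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Uniform Kernel Prober (UKP) compares two learned representations through the predictions of kernel ridge regression. One would like it to tell whether they are equally useful for every task and every decoder. We show that it does, provided that the kernel is chosen correctly. For bounded, centered representations read through Gaussian noise of fixed variance, three quantities bound one another polynomially: the largest gap in Bayes risk over all tasks with $b$ output bits, the error of the best linear stitching map, and the UKP distance integrated over ridge parameters $\lambda\ge 1/b$. The constants do not depend on $b$, on the widths or on the input distribution. For an analytic dot-product kernel $f(\ip{u,v})$, the equivalence holds if $f'$ has no zero in the closed complex unit disc, and fails if $f'$ has a zero in the open disc. On the sphere, it therefore holds for every Gaussian kernel but can fail for a sum of two. It also follows that representations which are nearly equally useful to arbitrary nonlinear decoders can be exchanged through a linear map.
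\end{abstract}

\section{Introduction}

Whether two trained models have learned the same features is a basic question in machine learning and neuroscience, and many measures have been proposed to answer it \citep{kornblith,williams}. A natural criterion is that the two representations should serve downstream tasks equally well. \citet{gulp} made this criterion computable for linear ridge regression with the GULP distance. \citet{ukp} extended it to kernel ridge regression with the Uniform Kernel Prober (UKP). They ask that such a distance be cheap to estimate, and that it respond to a difference between features exactly when the difference matters for prediction.

Their guarantee, however, concerns only the probe that defines the distance. Downstream users fit neural networks, use other losses and predict many outputs at once. Does a small UKP distance say anything about them? Does a large one reveal a real difference, or one that a better decoder would remove? And how should the kernel and the ridge parameter be chosen?

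We answer these questions for representations that are read with finite precision, modeled by additive Gaussian noise. Some such restriction is needed, since all injective representations are equivalent to an unrestricted noiseless decoder. We call a kernel \emph{complete} if its UKP distance is small exactly when no task separates the two representations, even with the best possible decoders. Our results are as follows.

\begin{enumerate}
\item Complete kernels exist. The UKP distance, integrated over $\lambda\ge1/b$, is polynomially equivalent to the worst gap in Bayes risk over tasks with $b$ output bits. The equivalence is uniform in $b$, the widths and the input distribution. At a fixed noise level, the ridge parameter is thus the reciprocal of the number of bits one wishes to predict.

\item Completeness of $f(\ip{u,v})$ is decided by the \emph{complex} zeros of $f'$, apart from the borderline case in which the nearest zero lies on the unit circle. Universality of the kernel is neither necessary nor sufficient.

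\item If two representations have nearly the same Bayes risk on all $b$-bit tasks, then a single linear map lets every $b$-bit decoder built for one of them run on the other, with nearly the same outputs. Nothing is assumed about the architectures or their training.

\item When the noise is small and outputs are unrestricted, a large Gaussian UKP distance guarantees a task with a polynomially large risk gap. The linear kernel can report a constant distance when every gap is exponentially small.
\end{enumerate}

Section~\ref{sec:setup} gives the definitions, and Section~\ref{sec:prop} describes how the integrated distance depends on the kernel. Section~\ref{sec:main} contains the main theorem, its consequences and the comparison with earlier work. Section~\ref{sec:ex} gives examples. Proofs are collected in Appendix~\ref{app}.

\section{Problem setup}\label{sec:setup}

Let $X\in\R^d$ have distribution $P$, and let $\phi:\R^d\to\R^k$ and $\psi:\R^d\to\R^l$ be measurable representations. Throughout, $\norm{\phi(x)}\le1$ and $\norm{\psi(x)}\le1$. They are \emph{centered} if $\E\phi(X)=0$ and $\E\psi(X)=0$.

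A kernel is \emph{admissible} if $K(u,v)=f(\ip{u,v})$, where $f(z)=\sum_{j\ge0}a_jz^j$ is nonconstant, has coefficients $a_j\ge0$, and has radius of convergence greater than $1$. Examples are the linear kernel $f(z)=z$ and the kernel $f(z)=e^{(z-1)/h}$. On unit vectors, the latter equals the Gaussian kernel $K_{RBF,h}(u,v)=\exp(-\norm{u-v}^2/2h)$.

Put $G_\phi(x,y)=\ip{\phi(x),\phi(y)}$ and $K_\phi(x,y)=K(\phi(x),\phi(y))$, and let $\T_\phi$ be the integral operator of $K_\phi$ on $L^2(P)$. We write $\norm{\cdot}_1$, $\norm{\cdot}_2$ and $\norm{\cdot}_\op$ for the trace, Hilbert--Schmidt and operator norms. The norm of a kernel is that of its integral operator. Products and functions of \emph{kernels} are always taken pointwise, so that $K_\phi=f(G_\phi)$.

The operator $S_{\phi,\lambda}=\T_\phi(\T_\phi+\lambda I)^{-1}$ sends a regression function to its population kernel ridge fit.

\begin{definition}
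The UKP distance and the integrated UKP distance are
\[
d_{\lambda,K}(\phi,\psi)=\norm{S_{\phi,\lambda}-S_{\psi,\lambda}}_2\quad(\lambda>0),\qquad
D_{\lambda,K}(\phi,\psi)=\Big(\int_\lambda^\infty d_{t,K}(\phi,\psi)^2\,dt\Big)^{1/2}\quad(\lambda\ge0).
\]
\end{definition}

Both are pseudometrics, and we usually omit their arguments. The quantity $d_{\lambda,K}$ is the one that \citet{ukp} compute and estimate. They define UKP by a supremum over regression functions, which equals $\norm{S_{\phi,\lambda}-S_{\psi,\lambda}}_\op$. Their Lemma~1 identifies the two by exchanging a supremum with an expectation, which gives only an inequality. Corollary~\ref{cor:fixed} covers both versions.

We now describe what the distance should measure. Fix $\sigma>0$, put $s=\sigma^{-2}$, and let $\xi$ be a standard Gaussian vector of the appropriate dimension, independent of $X$. A \emph{$b$-bit task} is a measurable loss $\ell:\R^d\times\{0,1\}^b\to[0,1]$. Random labels are included, by taking the conditional expected loss given $X$. A \emph{$b$-bit decoder} is any measurable map $g$ into $\{0,1\}^b$. The Bayes risk is
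\[
R_\phi(\ell)=\inf_g\E\,\ell\big(X,g(\phi(X)+\sigma\xi)\big).
\]
It is unchanged by translations of $\phi$, so it is natural to center representations before comparing them.

\begin{definition}
The risk gap is $\Gamma_b=\sup_\ell|R_\phi(\ell)-R_\psi(\ell)|$, over all $b$-bit tasks. The stitching error $\Lambda_b$ is the larger of
\[
\inf_{\norm{A}_\op\le1}\ \sup_g\int\TV\big(g(A\phi(x)+\sigma\xi),\,g(\psi(x)+\sigma\xi)\big)\,dP(x)
\]
and the same expression with $\phi$ and $\psi$ exchanged. Here $A$ is linear, $g$ ranges over $b$-bit decoders, and $\TV$ is the total variation distance between laws. For $b=\infty$, the suprema range over all finite output lengths, and $1/\infty=0$.
\end{definition}

In $\Gamma_b$, each representation gets its own optimal decoder for each task. In $\Lambda_b$, the decoder is frozen, as in model stitching \citep{lenc,bansal}, and one linear map must serve all decoders.

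\begin{definition}
A kernel $K$ is complete at noise level $\sigma$ if, along every sequence of input distributions, pairs of centered representations and output lengths $b$, we have $D_{1/b,K}\to0$ if and only if $\Gamma_b\to0$.
\end{definition}

\section{Properties of $D_{\lambda,K}$}\label{sec:prop}

In this section, $C$ depends only on $K$. For positive trace-class operators, put
\[
H_\lambda(T,T')=\norm{(T+\lambda I)^{1/2}-(T'+\lambda I)^{1/2}}_2 .
\]

\begin{lemma}\label{lem:root}
For every bounded positive definite kernel $K$ and every $\lambda\ge0$,
\[
3^{-1/2}H_\lambda(\T_\phi,\T_\psi)\le D_{\lambda,K}\le2H_\lambda(\T_\phi,\T_\psi).
\]
\end{lemma}

See Section~\ref{pf:root} for the proof. The distance tolerates two kinds of discrepancy: those with little total variance, and those spread thinly over many directions. The next definition keeps track of them separately.

\begin{definition}
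A symmetric kernel $E$ is $(\alpha,\beta)$-small if there are a set $U$ with $P(U^c)\le\alpha$ and symmetric kernels $E_1,E_2$ such that $E=E_1+E_2$ almost everywhere on $U\times U$, $\norm{E_1}_1\le\alpha$ and $\norm{E_2}_2\le\beta$.
\end{definition}

\begin{lemma}\label{lem:small}
Let $K$ be admissible.
\begin{enumerate}
\item[(a)] If $K_\phi-K_\psi$ is $(\alpha,\beta)$-small, then $D_{t,K}\le C(\sqrt\alpha+\beta/\sqrt t)$ for all $t>0$.
\item[(b)] For all $\lambda\ge0$, $K_\phi-K_\psi$ is $(CD_{\lambda,K},C\sqrt\lambda\,D_{\lambda,K})$-small, with $U=\R^d$.
\end{enumerate}
\end{lemma}

The proof is in Section~\ref{pf:small}. The following lemma, proved in Section~\ref{pf:transfer}, passes from one kernel to another. This is where complex zeros enter.

\begin{lemma}\label{lem:transfer}
Let $K$ be admissible.
\begin{enumerate}
\item[(a)] If $G_\phi-G_\psi$ is $(\alpha,\beta)$-small, then $K_\phi-K_\psi$ is $(C\alpha,C\beta)$-small.
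\item[(b)] Suppose that $f'(z)\ne0$ for all complex $|z|\le1$. If $K_\phi-K_\psi$ is $(\alpha,\beta)$-small, then $G_\phi-G_\psi$ is $(C\alpha,C\beta)$-small.
\end{enumerate}
\end{lemma}

\section{Completeness of $D_{\lambda,K}$}\label{sec:main}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $K(u,v)=f(\ip{u,v})$ be admissible, and let $\sigma>0$.
\begin{enumerate}
\item[(i)] If $f'$ has no zero in $\{z\in\mathbb C:|z|\le1\}$, then $K$ is complete. More precisely, there is $C=C(f,\sigma)$ such that, for every $P$, all centered $\phi,\psi$ of any widths, and every $b\in\{1,2,\dots,\infty\}$,
\[
C^{-1}D_{1/b,K}^{10}\ \le\ \Gamma_b\ \le\ \Lambda_b\ \le\ C\,D_{1/b,K}^{1/2}.
\]
\item[(ii)] If $f'$ has a zero in $\{z\in\mathbb C:|z|<1\}$, then $K$ is not complete. There are finitely supported input distributions, centered unit-norm representations $\phi_N,\psi_N$ and integers $b_N$ such that
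\[
D_{0,K}(\phi_N,\psi_N)\to0\qquad\text{and}\qquad\liminf_{N\to\infty}\Gamma_{b_N}(\phi_N,\psi_N)>0 .
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pf:main}. Since $D_{\lambda,K}\le D_{0,K}$, no choice of the lower limit of integration repairs the failure in (ii). Part (i) rests on two results about the linear kernel. The first, proved in Section~\ref{pf:stitch}, builds the stitching map from the covariances and cross-covariance of the representations.

\begin{theorem}\label{thm:stitch}
For every finite $b$ and every $t>0$,
\[
\Gamma_b\le\Lambda_b\le\sqrt{2s}\,D_{t,\lin}+\sqrt{sbt}\,e^{s/2}.
\]
For any $u\ge0$, the last term may be replaced by $\sqrt{sbt}\,e^{s/4+u\sqrt s/2}+e^{-u^2/2}$. Moreover, $\Gamma_\infty\le\Lambda_\infty\le\sqrt{2s}\,D_{0,\lin}$.
\end{theorem}

The second recovers the geometry of a representation from its Bayes risks.

\begin{proposition}\label{prop:converse}
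Let $\phi,\psi$ be centered, let $b$ be finite, and suppose that $\Gamma_b\le\delta$ with $\delta\in(0,1]$. Then $G_\phi-G_\psi$ is $(C\delta^{1/5},C\delta^{1/5}/\sqrt b)$-small, where $C$ depends only on $\sigma$.
\end{proposition}

The proof is in Section~\ref{pf:converse}. The difficulty is to gain the factor $1/\sqrt b$. We use tasks in which the decoder selects one of $2^b$ random codewords. These measure the second moment of the posterior on about $b/2$ directions at once. We then remove the normalization of the posterior, which leaves the kernel $e^{sG_\phi}$, and invert the exponential with Lemma~\ref{lem:transfer}.

\subsection{Relation to other comparison measures}

The two ends of the range of $b$ correspond to two familiar measures. The first is $\norm{K_\phi-K_\psi}_2$, which for the linear kernel is an unnormalized metric form of CKA \citep{kornblith,xiong}.

\begin{corollary}\label{cor:fixed}
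Fix $K$ as in Theorem~\ref{thm:main}(i), $\sigma>0$, $\lambda>0$ and a finite $b$. Along any sequence of input distributions and centered representations, if one of
\[
\Gamma_b,\qquad\Lambda_b,\qquad d_{\lambda,K},\qquad\norm{S_{\phi,\lambda}-S_{\psi,\lambda}}_\op,\qquad\norm{K_\phi-K_\psi}_2
\]
tends to zero, then all of them do.
\end{corollary}

The second is the Procrustes distance $\mathcal P=\min_O(\E\norm{O\phi(X)-\psi(X)}^2)^{1/2}$, where $O$ is orthogonal and the narrower representation is padded with zeros.

\begin{corollary}\label{cor:proc}
For centered representations, $C^{-1}\mathcal P^{10}\le\Gamma_\infty\le C\mathcal P$, and $\Lambda_b\le C\,\Gamma_b^{1/20}$ for every $b\le\infty$. The constant depends only on $\sigma$.
\end{corollary}

Both corollaries are proved in Section~\ref{pf:cor}. The choice between CKA and Procrustes is therefore a choice between tasks with boundedly many outputs and tasks with arbitrarily many. The integrated UKP distance covers the cases in between.

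The closest earlier work concerns restricted decoders. \citet{harvey24} interpret CKA, CCA and GULP as averages over tasks of the agreement between linear readouts, and compare them with the Procrustes distance through a participation ratio. \citet{insulla} bound the risk of stitching into a Lipschitz head by the mean squared residual of a linear regression between the representations. That is a sufficient condition, and in our setting $\Lambda_b$ can be small while this residual is as large as possible (Section~\ref{ex:ridge}). \citet{almudevar} relate stitching to usable information, and support its connection with measures such as CKA empirically. \citet{nielsen} derive linear similarity from closeness of the logits of two softmax models. We know of no earlier two-sided, width-independent comparison between a representational distance and the performance of unrestricted decoders, and of no earlier criterion for the kernel.

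The gap $\Gamma_b$ is a fixed-prior version of the distance between experiments for problems with $2^b$ decisions \citep{lecam,torgersen}, a notion brought to feature learning by \citet{vanrooyen}. The exact case, that the gap vanishes only for congruent representations, follows from this classical theory. Our contribution is stability, uniformly in the widths and in $b$. Our likelihood ratios are instances of Gaussian multiplicative chaos. We use the interpolation formula of \citet{kahane}, and \citet{shamov} gives related continuity results in the covariance. The principle that a few bits cannot exploit many weak directions is familiar from inference under communication constraints \citep{acharya}. The idea behind Theorem~\ref{thm:main}(ii), that a real object can have hidden complex spectrum, goes back to \citet{wiener}.

\subsection{Small noise}

The constants in Theorem~\ref{thm:main} deteriorate as $\sigma\to0$. Section~\ref{ex:ridge} shows that an exponential loss in $s$ is unavoidable in general. For unrestricted outputs, however, the Gaussian kernel gives a lower bound on the risk gap with only a polynomial loss.

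\begin{theorem}\label{thm:gauss}
Let $K=K_{RBF,4\sigma^2}$ and $\delta=\Gamma_\infty$. For all $\sigma>0$ and all $\phi,\psi$, centered or not,
\[
D_{0,K}^2\le128\,\delta\,\big(1+4s+\log(1/\delta)\big),
\]
where the right side is zero if $\delta=0$.
\end{theorem}

The proof is in Section~\ref{pf:gauss}. Together with Theorem~\ref{thm:stitch}, this gives the two kernels different roles at small noise. A small linear distance certifies that no task separates the representations, and a large Gaussian distance certifies that some task does.

\subsection{Estimation and computation}

Let $\hat d_{t,K}$ be the plug-in estimator of $d_{t,K}$ from $n$ unlabeled inputs. Integrating the tail bound in Theorem~2 of \citet{ukp}, whose proof concerns the Hilbert--Schmidt quantity, gives $\E|\hat d_{t,K}^2-d_{t,K}^2|\le C_K(t^{-3}+t^{-2})/\sqrt n$. Hence $\int_{1/b}^\infty\hat d_{t,K}^2\,dt$ estimates $D_{1/b,K}^2$ with expected error at most $2C_Kb^2/\sqrt n$. By \eqref{eq:eig} below, it is obtained from the eigendecompositions of the two Gram matrices, at a cost of $O(n^3)$. The bounds of Theorem~\ref{thm:main}(i) can thus be evaluated from a number of inputs that is polynomial in $b$ and independent of the widths, without training any decoder.

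\section{Examples}\label{sec:ex}

\subsection{Choice of the kernel}

The linear kernel, the kernels $e^{(z-1)/h}$ and the inverse multiquadrics $(1+(1-z)/h)^{-a}$ satisfy Theorem~\ref{thm:main}(i) for all $h,a>0$. In contrast, $K_{RBF,1}+K_{RBF,1/10}$ corresponds on unit vectors to $f(z)=e^{z-1}+e^{10(z-1)}$. Its derivative vanishes at $z=1+(-\log10+i\pi)/9$, which has modulus less than $0.83$. This kernel is universal, and $f'>0$ on the whole real line, yet it is not complete.

\subsection{Choice of the ridge parameter}\label{ex:ridge}

Fix $\eps\in(0,1/2)$ and let $s\to\infty$. With $u=s^{1/4}$, the remainder in Theorem~\ref{thm:stitch} tends to zero when $t\le e^{-(1+\eps)s/2}/b$. This scale is sharp, uniformly in $b$.

To see this, let $q=\lfloor e^{(1-\eps)s/2}\rfloor$ and $m=bq$. Let $X=(i,j,y)$ be uniform on $\{1,\dots,b\}\times\{1,\dots,q\}\times\{\pm1\}$, and take $\phi=0$ and $\psi(X)=ye_{ij}\in\R^m$. The decoder outputs $b$ signs and loses if the $i$-th differs from $y$. With $\phi$ the risk is $1/2$. With $\psi$, output in each block the sign of the coordinate of largest modulus. The risk is at most $e^{-u^2/2}+2qe^{-(\sqrt s-u)^2/2}\to0$, so $\Gamma_b\ge1/2-o(1)$. But $D_{t,\lin}^2=1/(1+mt)$ is exponentially small for $t\ge e^{-(1-2\eps)s/2}/b$.

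No other method avoids an exponential cost. Place the $m$ coordinates at random among $Q$ coordinates, and compare with the distribution that uses all $Q$ coordinates uniformly. For the latter, Theorem~\ref{thm:stitch} with $t=Q^{-1/2}$ gives $\Gamma_b\le\Lambda_b\to0$ as $Q\to\infty$, although $\E\norm{A\phi-\psi}^2=1$ for every $A$. Given that no coordinate repeats, $n$ samples have the same law in the two cases. So any procedure that estimates $\Gamma_b$ to a small constant accuracy needs at least of order $\sqrt m$ samples.

\subsection{Two-point distributions}

Let $X$ be a uniform sign. If $\phi=0$ and $\psi=\eps X$, then $\Gamma_1$ is at least of order $\eps$ as $\eps\to0$, while $D_{1,\lin}\le\eps^2$. So the exponent $1/2$ in Theorem~\ref{thm:main}(i) cannot be increased. If $\phi=X$ and $\psi=X/2$, both representations reveal $X$ with error probability at most $e^{-s/8}$. Then $\Gamma_\infty\le e^{-s/8}$, while $D_{0,\lin}\ge1/\sqrt{12}$. So Theorem~\ref{thm:gauss} fails exponentially for the linear kernel.

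\section{Conclusion and future work}

With a suitable kernel, ridge probes determine whether two noisy representations are equally useful to all decoders, and the complex critical points of the kernel determine which kernels are suitable. Several questions remain. We do not decide the case in which the nearest zero of $f'$ lies on the unit circle, and we do not treat non-analytic kernels such as the Laplace kernel. We do not claim that the exponent $10$ is optimal. Finally, our constant in the lower bound of Theorem~\ref{thm:main}(i) is doubly exponential in $s$, whereas the examples force only a single exponential.

\begin{thebibliography}{99}\small
\bibitem[Acharya et al.(2020)]{acharya} J. Acharya, C. Canonne and H. Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. \emph{IEEE Trans. Inform. Theory} 66, 2020.
\bibitem[Alberti(1983)]{alberti} P. M. Alberti. A note on the transition probability over $C^*$-algebras. \emph{Lett. Math. Phys.} 7, 1983.
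\bibitem[Almud\'evar and Ortega(2026)]{almudevar} A. Almud\'evar and A. Ortega. Bridging functional and representational similarity via usable information. arXiv:2601.21568, 2026.
\bibitem[Araki and Yamagami(1981)]{araki} H. Araki and S. Yamagami. An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.} 81, 1981.
\bibitem[Bansal et al.(2021)]{bansal} Y. Bansal, P. Nakkiran and B. Barak. Revisiting model stitching to compare neural representations. \emph{NeurIPS}, 2021.
\bibitem[Boix-Adser\`a et al.(2022)]{gulp} E. Boix-Adser\`a, H. Lawrence, G. Stepaniants and P. Rigollet. GULP: a prediction-based metric between representations. \emph{NeurIPS}, 2022.
\bibitem[Eldan(2020)]{eldan} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176, 2020.
\bibitem[Harvey et al.(2023)]{harvey23} S. E. Harvey, B. W. Larsen and A. H. Williams. Duality of Bures and shape distances with implications for comparing neural representations. arXiv:2311.11436, 2023.
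\bibitem[Harvey et al.(2024)]{harvey24} S. E. Harvey, D. Lipshutz and A. H. Williams. What representational similarity measures imply about decodable information. arXiv:2411.08197, 2024.
\bibitem[Insulla et al.(2025)]{insulla} F. Insulla, S. Huang and L. Rosasco. Towards a learning theory of representation alignment. arXiv:2502.14047, 2025.
\bibitem[Kahane(1985)]{kahane} J.-P. Kahane. Sur le chaos multiplicatif. \emph{Ann. Sci. Math. Qu\'ebec} 9, 1985.
\bibitem[Kornblith et al.(2019)]{kornblith} S. Kornblith, M. Norouzi, H. Lee and G. Hinton. Similarity of neural network representations revisited. \emph{ICML}, 2019.
\bibitem[Le Cam(1964)]{lecam} L. Le Cam. Sufficiency and approximate sufficiency. \emph{Ann. Math. Statist.} 35, 1964.
\bibitem[Lenc and Vedaldi(2015)]{lenc} K. Lenc and A. Vedaldi. Understanding image representations by measuring their equivariance and equivalence. \emph{CVPR}, 2015.
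\bibitem[Mukherjee and Sriperumbudur(2025)]{ukp} S. Mukherjee and B. K. Sriperumbudur. Uniform Kernel Prober. arXiv:2502.07369, 2025.
\bibitem[Nielsen et al.(2026)]{nielsen} B. M. G. Nielsen, E. Marconato, L. Gresele, A. Dittadi and S. Buchholz. Logit distance bounds representational similarity. arXiv:2602.15438, 2026.
\bibitem[Pisier(1986)]{pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.
\bibitem[Powers and St{\o}rmer(1970)]{powers} R. T. Powers and E. St{\o}rmer. Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.} 16, 1970.
\bibitem[Shamov(2016)]{shamov} A. Shamov. On Gaussian multiplicative chaos. \emph{J. Funct. Anal.} 270, 2016.
\bibitem[Torgersen(1991)]{torgersen} E. Torgersen. \emph{Comparison of Statistical Experiments}. Cambridge University Press, 1991.
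\bibitem[Uhlmann(1976)]{uhlmann} A. Uhlmann. The ``transition probability'' in the state space of a $*$-algebra. \emph{Rep. Math. Phys.} 9, 1976.
\bibitem[van Rooyen and Williamson(2014)]{vanrooyen} B. van Rooyen and R. C. Williamson. Le Cam meets LeCun: Deficiency and generic feature learning. arXiv:1402.4884, 2014.
\bibitem[Wiener and Pitt(1938)]{wiener} N. Wiener and H. R. Pitt. On absolutely convergent Fourier--Stieltjes transforms. \emph{Duke Math. J.} 4, 1938.
\bibitem[Williams et al.(2021)]{williams} A. H. Williams, E. Kunz, S. Kornblith and S. Linderman. Generalized shape metrics on neural representations. \emph{NeurIPS}, 2021.
\bibitem[Xiong et al.(2026)]{xiong} S. Xiong, S. E. Harvey, J. Zavatone-Veth and A. H. Williams. Centered kernel distance: Dimension-free error bounds for comparing neural representations. arXiv:2611.33447, 2026.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

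We use three standard facts.

\paragraph{(F1) Schur multipliers.} For a kernel $A$, let $\gamma(A)$ be the infimum of $\sup_x\norm{u(x)}\sup_y\norm{v(y)}$ over factorizations $A(x,y)=\ip{u(x),v(y)}$, with $u,v$ measurable maps into a separable Hilbert space. Direct sums and tensor products show that $\gamma$ is countably subadditive and that $\gamma(AB)\le\gamma(A)\gamma(B)$. For any underlying probability measure,
\[
\sup|A|\le\gamma(A),\qquad\norm{A}_1\le\gamma(A),\qquad\norm{AB}_p\le\gamma(A)\norm{B}_p\quad(p=1,2).
\]
Recall that $AB$ is the pointwise product. Note also that $\gamma(G_\phi)\le1$.

\paragraph{(F2) The Bures distance.} For positive trace-class $T,T'$, let $\mathcal B(T,T')$ be the infimum of $\norm{V-W}_2$ over operators into a common Hilbert space with $V^*V=T$ and $W^*W=T'$. Then $\mathcal B\le H_0\le\sqrt2\,\mathcal B$ \citep{araki}, and
\[
\mathcal B(T,T')^2=\sup_B\Tr\big[(I-B)T+(I-B^{-1})T'\big]
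\]
over bounded, positive, invertible operators $B$ \citep{uhlmann,alberti}. If $T,T'$ have kernels $\ip{u(x),u(y)}$ and $\ip{v(x),v(y)}$, the definition gives $\mathcal B^2\le\E\norm{u(X)-v(X)}^2$.

\paragraph{(F3) The Maurey--Pisier inequality.} If $F:\R^n\to\R^N$ is Lipschitz, $\Phi$ is convex and $\xi,\xi'$ are independent standard Gaussian vectors, then $\E\Phi(F(\xi)-\E F(\xi))\le\E\Phi(\frac\pi2F'(\xi)\xi')$ \citep[Theorem~2.2]{pisier}. Taking $\Phi$ to be the largest coordinate gives
\[
\E\max_a(F_a-\E F_a)\le\tfrac\pi2\sqrt{2\log N}\ \E\max_a\norm{\nabla F_a}.
\]

\subsection{Proof of Lemma \ref{lem:root}}\label{pf:root}

\begin{proof}
Take orthonormal eigenbases $(e_i)$ and $(e'_j)$ of $\T_\phi$ and $\T_\psi$, with eigenvalues $\mu_i,\mu'_j\ge0$. Computing matrix entries between the two bases gives, for every continuous $\varphi$,
\begin{equation}\label{eq:eig}
\norm{\varphi(\T_\phi)-\varphi(\T_\psi)}_2^2=\sum_{i,j}\ip{e_i,e'_j}^2\big(\varphi(\mu_i)-\varphi(\mu'_j)\big)^2 .
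\end{equation}
It suffices to compare the terms of $H_\lambda^2$ and $D_{\lambda,K}^2$ for one pair $\mu>\mu'$. Put $m=\mu+\lambda$ and divide by $(\mu-\mu')^2$. The term of $H_\lambda^2$ becomes $(\sqrt{\mu+\lambda}+\sqrt{\mu'+\lambda})^{-2}$, which lies in $[1/(4m),1/m]$. The term of $D_{\lambda,K}^2$ becomes the middle integral in
\[
\frac1{3m}=\int_\lambda^\infty\frac{(t-\lambda)^2\,dt}{(\mu+t)^4}\le\int_\lambda^\infty\frac{t^2\,dt}{(\mu+t)^2(\mu'+t)^2}\le\int_\lambda^\infty\frac{dt}{(\mu+t)^2}=\frac1m.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:small}}\label{pf:small}

\begin{proof}
(a) Let $T,T'$ be the operators of $K_\phi1_{U\times U}$ and $K_\psi1_{U\times U}$. We may assume that $E_1,E_2$ vanish off $U\times U$. By \eqref{eq:eig} and (F2), $H_t(\T_\phi,T)\le H_0(\T_\phi,T)\le\sqrt{2f(1)\alpha}$, and likewise for $\psi$.

To bound $H=H_t(T,T')$, we adapt the argument of \citet{powers}. Let $V$ and $W$ be the difference and the sum of $(T+tI)^{1/2}$ and $(T'+tI)^{1/2}$, so that $T-T'=(VW+WV)/2$. In an eigenbasis of $V$, with eigenvalues $v_i$, we have $(T-T')_{ii}=v_iW_{ii}$ and $W_{ii}\ge\max(|v_i|,2\sqrt t)$. Therefore
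\[
v_i^2=\frac{|v_i|}{W_{ii}}|(T-T')_{ii}|\le|(E_1)_{ii}|+\frac{|v_i|\,|(E_2)_{ii}|}{2\sqrt t}.
\]
Summing gives $H^2\le\alpha+H\beta/(2\sqrt t)$, so $H\le\sqrt\alpha+\beta/(2\sqrt t)$. Now apply the triangle inequality and Lemma~\ref{lem:root}.

(b) Define $V,W$ in the same way from $\T_\phi,\T_\psi$ and $\lambda$, and put $W_0=W-2\sqrt\lambda I$. Since $0\le\sqrt{\mu+\lambda}-\sqrt\lambda\le\sqrt\mu$, we have $\norm{W_0}_2\le2\sqrt{f(1)}$. In the decomposition
\[
\T_\phi-\T_\psi=\tfrac12(VW_0+W_0V)+2\sqrt\lambda\,V,
\]
the first term has trace norm at most $2\sqrt{f(1)}\norm{V}_2$. Finally, $\norm V_2\le\sqrt3D_{\lambda,K}$ by Lemma~\ref{lem:root}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:transfer}}\label{pf:transfer}

\begin{proof}
(a) We have $K_\phi-K_\psi=A\,(G_\phi-G_\psi)$, where $A=\sum_ja_j\sum_{i<j}G_\phi^iG_\psi^{j-1-i}$. Since $\gamma(A)\le f'(1)$, the claim follows from (F1).

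(b) We first invert $f$ locally. Choose $\rho>0$ so small that $f$ is holomorphic near $\{|z|\le1+2\rho\}$, that $|f'|\ge c>0$ there, and that
\[
|f(z-w)-f(z)+wf'(z)|\le\tfrac12|wf'(z)|\qquad(|z|\le1+\rho,\ |w|\le\rho).
\]
Let $\eta=c\rho/8$. By Rouch\'e's theorem, for $|z|\le1+\rho$ and $|y|\le2\eta$ the equation $f(z-w)=f(z)-y$ has exactly one root $w=w(z,y)$ with $|w|<\rho$. This root is holomorphic in $(z,y)$ by the implicit function theorem. By uniqueness, it is real for real arguments and vanishes at $y=0$. Cauchy's estimates give
\[
w(z,y)=y\sum_{i,j\ge0}c_{ij}z^iy^j,\qquad\sum_{i,j}|c_{ij}|\eta^j\le C .
\]

Let $K_\phi-K_\psi=E_1+E_2$ on $U\times U$. Use the spectral expansion $E_1(x,x')=\sum_i\mu_ie_i(x)e_i(x')$, and put $v(x)=\sum_i|\mu_i|e_i(x)^2$. Then $\int v\,dP\le\alpha$, so $U'=U\cap\{v\le\eta\}$ has complement of probability at most $(1+1/\eta)\alpha$. Restrict all kernels to $U'\times U'$. There $\gamma(E_1)\le\eta$, so (F1) shows that the real symmetric kernel $\Delta_1=w(G_\phi,E_1)$ satisfies $\norm{\Delta_1}_1\le C\alpha$. Moreover,
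\[
f(G_\phi-\Delta_1)=f(G_\phi)-E_1=f(G_\psi)+E_2 .
\]
By the mean value theorem, $\Delta_2=G_\phi-G_\psi-\Delta_1$ satisfies $|\Delta_2|\le|E_2|/c$ almost everywhere on $U'\times U'$. Hence $\norm{\Delta_2}_2\le\beta/c$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stitch}}\label{pf:stitch}

\begin{proof}
If $\norm A_\op\le1$, then $A\phi(X)+\sigma\xi$ can be simulated from $Z=\phi(X)+\sigma\xi$ as $AZ+\sigma(I-AA^\top)^{1/2}\xi'$. Randomization does not lower the Bayes risk, and losses lie in $[0,1]$. Hence $\Gamma_b\le\Lambda_b$ for all $b\le\infty$. By symmetry, it remains to stitch $\phi$ into $\psi$.

\emph{Step 1: aligning the strong directions.} Let $\Sigma_\phi=\E\phi\phi^\top$, $B_\phi=\Sigma_\phi^{1/2}(\Sigma_\phi+tI)^{-1/2}$ and $\phi_t=B_\phi\phi$. Define $V_\phi:L^2(P)\to\R^k$ by $V_\phi v=\int v\,\phi_t\,dP$, with polar decomposition $V_\phi=U_\phi|V_\phi|$. Use the same notation for $\psi$, and put
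\[
A=B_\psi U_\psi U_\phi^*B_\phi .
\]
Then $\norm A_\op\le1$ and
\[
\E\norm{A\phi-B_\psi^2\psi}^2\le\norm{U_\psi U_\phi^*V_\phi-V_\psi}_2^2\le\big\||V_\phi|-|V_\psi|\big\|_2^2 .
\]
For the linear kernel, $|V_\phi|=\T_\phi(\T_\phi+tI)^{-1/2}$. The function $\mu/\sqrt{\mu+t}=y-t/y$ is $2$-Lipschitz in $y=\sqrt{\mu+t}$. By \eqref{eq:eig} and Lemma~\ref{lem:root}, the right side is at most $12D_{t,\lin}^2$. Since $\TV(m+\sigma\xi,m'+\sigma\xi)\le\sqrt{s/2\pi}\,\norm{m-m'}$, we obtain
\begin{equation}\label{eq:strong}
\int\TV\big(A\phi(x)+\sigma\xi,\ B_\psi^2\psi(x)+\sigma\xi\big)\,dP(x)\le\sqrt{2s}\,D_{t,\lin}.
\end{equation}
The same argument with $t=0$ and $B_\phi,B_\psi$ equal to identities proves the bound on $\Lambda_\infty$.

\emph{Step 2: the decoder cannot use the weak directions.} Let $B'=(I-B_\psi^2)^{1/2}$ and $r=B'\psi$, so that $\E rr^\top\preceq tI$. For independent standard Gaussian vectors $\xi_1,\xi_2$, put
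\[
M(x)=\exp\Big(\sqrt s\ip{\xi_1,\psi_t(x)}+\sqrt s\ip{\xi_2,r(x)}-\tfrac s2\norm{\psi(x)}^2\Big),\qquad Y=\sigma(B_\psi\xi_1+B'\xi_2),
\]
and let $\E_2$ denote integration over $\xi_2$. Under the density $M(x)$, the vector $Y$ has the law of $\psi(x)+\sigma\xi$. Under the density $\E_2M(x)$, it has the law of $B_\psi^2\psi(x)+\sigma\xi$.

Fix a $b$-bit decoder $g$, and let $\tau$ be the $P$-average of the total variation distance between the two laws of $g(Y)$. For suitable signs $v_a(x)\in\{\pm1\}$ and $F_a=\int v_aM\,dP$,
\[
2\tau=\sum_a\E\big[1\{g(Y)=a\}(F_a-\E_2F_a)\big]\le\E\max_a(F_a-\E_2F_a).
\]
Replacing $M$ by $\min(M,L)$ in $F_a$ changes the right side by at most $2\sup_x\E(M(x)-L)_+$. After this replacement, $F_a$ is Lipschitz in $\xi_2$, and almost everywhere
\[
\norm{\nabla_{\xi_2}F_a}=\sqrt s\,\Big\|\int v_aM1\{M<L\}\,r\,dP\Big\|\le\sqrt{st}\,\norm{M1\{M<L\}}_{L^2(P)} .
\]
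The last norm does not depend on $a$. Its mean square is at most $\min(L,e^s)$, because $\E M(x)=1$ and $\E M(x)^2\le e^s$. Apply (F3) conditionally on $\xi_1$, with $N=2^b$. Since $\frac\pi2\sqrt{2\log2}<2$,
\[
\tau\le\sqrt{sbt\min(L,e^s)}+\sup_x\E(M(x)-L)_+ .
\]
Letting $L\to\infty$ gives $\tau\le\sqrt{sbt}\,e^{s/2}$. Alternatively, take $\log L=s/2+u\sqrt s$. Under the density $M(x)$, the variable $\log M(x)$ is normal with mean $y/2$ and variance $y=s\norm{\psi(x)}^2\le s$. So $\E(M(x)-L)_+\le e^{-u^2/2}$. Adding \eqref{eq:strong} proves both bounds.
\end{proof}

\subsection{Proof of Proposition \ref{prop:converse}}\label{pf:converse}

\begin{proof}
A number $\eps\in(0,1)$, depending only on $s$, is fixed in Step 4. Until then, $C$ depends only on $s$, and $C_\eps$ depends on $s$ and $\eps$.

\emph{Step 1: a reference distribution with small covariance.} We use a discrete form of the localization in \citet{eldan}. Let $\chi=(\phi,\psi)/\sqrt2$, and start from $\nu=P$. Let $m$ and $\Sigma$ be the mean and covariance of $\chi$ under $\nu$. Suppose that $\Sigma$ has a unit eigenvector $v$ with eigenvalue greater than $\eps$. The two probability measures $(1\pm\frac12\ip{v,\chi-m})\nu$ are at most $2\nu$ and have means $m\pm\frac12\Sigma v$. For one of them the squared norm of the mean exceeds $\norm m^2+\eps^2/4$, and we replace $\nu$ by it. Since $\norm\chi\le1$, this stops within $4/\eps^2$ steps. At the end, $\nu\le2^{4/\eps^2}P$ and $\Sigma\preceq\eps I$.

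Translate $\phi$ and $\psi$ to have mean zero under $\nu$. This preserves the Bayes risks, and the norms are now at most $2$. Let $G_1$ and $G_0$ be the Gram kernels of the translated $\phi$ and $\psi$. Put $\Delta=G_1-G_0$ and $G_u=G_0+u\Delta$ for $u\in[0,1]$. For all $x$,
\begin{equation}\label{eq:loc}
\gamma(G_u)\le4,\qquad\int G_u(x,z)\,d\nu(z)=0,\qquad\int G_u(x,z)^2\,d\nu(z)\le8\eps .
\end{equation}
Until the last paragraph of the proof, norms of functions and kernels refer to $P'=(P+\nu)/2$.

For independent standard Gaussian vectors $\xi,\xi'$, define
\[
M_u(x)=\exp\Big(\sqrt{su}\ip{\xi,\phi(x)}+\sqrt{s(1-u)}\ip{\xi',\psi(x)}-\tfrac s2G_u(x,x)\Big),\qquad\bar M_u=\int M_u\,d\nu .
\]
The Gaussian moment formula and Jensen's inequality give
\begin{equation}\label{eq:mom}
\E\prod_iM_u(x_i)=\exp\Big(s\sum_{i<j}G_u(x_i,x_j)\Big),\qquad\bar M_u\ge e^{-2s}.
\end{equation}
In particular, every fixed moment of $M_u(x)$ is bounded uniformly in $x$ and $u$. Define the kernels
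\[
\Pi_u(x,y)=\E\,\frac{M_u(x)M_u(y)}{\bar M_u},\qquad\Omega_u=e^{-sG_u}\,\Pi_u .
\]
The kernel $\Pi_u$ is positive semidefinite, and $\norm{\Pi_u}_1\le C$.

\emph{Step 2: tasks control $\Pi_1-\Pi_0$.} Since $M_1(x)$ is the likelihood ratio of $\phi(x)+\sigma\xi$ against pure noise, $R_\phi(\ell)=\E\min_a\int\ell(x,a)M_1(x)\,dP(x)$. The same holds for $\psi$ and $M_0$. For any $2^b$ functions with $|v_a|\le L$, the task $\ell(x,a)=(L-v_a(x))/2L$ therefore gives
\begin{equation}\label{eq:task}
\Big|\E\max_a\int v_aM_1\,dP-\E\max_a\int v_aM_0\,dP\Big|\le2L\delta .
\end{equation}

Let $r=\lceil b/2\rceil$, and let $Q$ be a nonzero orthogonal projection in $L^2(P')$ of rank at most $r$. Draw $n=2^b-1$ independent uniform unit vectors $\theta_a$ in its range, and put $m_u=\max_a\ip{\theta_a,M_u}_+$. By rotation invariance, $\E_\theta m_u^2=c\norm{QM_u}_{L^2}^2$, with $c$ depending only on $n$ and the rank. The unit sphere of the range has a $1$-net with at most $3^r$ points, so each cap $\{\ip{\theta,v}\ge\frac12\}$ with $\norm v=1$ has probability at least $3^{-r}$. As $n\ge3^{r-1}$, we get $c\ge\frac14(1-e^{-1/3})\ge\frac1{16}$. Thus
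\begin{equation}\label{eq:layer}
\frac c2\Tr(Q\Pi_u)=\E_\theta\,\E\,\frac{m_u^2}{2\bar M_u}=\E_\theta\int_0^\infty\E(m_u-t\bar M_u)_+\,dt .
\end{equation}

Fix the $\theta_a$, and put $\tau=\delta^{-1/30}$. By \eqref{eq:mom} and $m_u\le\norm{M_u}_{L^2}$, the integral over $t>\tau$ is at most
\[
\E\Big[\frac{m_u^2}{2\bar M_u}1\{m_u>\tau\bar M_u\}\Big]\le C\tau^{-12}\,\E\norm{M_u}_{L^2}^{14}\le C\delta^{2/5}.
\]
For $t\le\tau$, replace $\theta_a$ by $\theta_a1\{|\theta_a|\le\delta^{-1/2}\}$. The discarded set has $P'$-measure at most $\delta$. By H\"older's inequality with exponents $2$, $15$ and $30/13$, this changes $m_u$ by at most $\delta^{13/30}\norm{M_u}_{L^{15}}$. After the replacement, $(m_u-t\bar M_u)_+$ has the form $\max_a\int v_aM_u\,dP$, with one function equal to zero and the other $n$ equal to
\[
v_a=\theta_a1\{|\theta_a|\le\delta^{-1/2}\}\frac{dP'}{dP}-t\,\frac{d\nu}{dP},\qquad|v_a|\le C_\eps\delta^{-1/2}.
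\]
By \eqref{eq:task}, the integrands in \eqref{eq:layer} for $u=1$ and $u=0$ differ by at most $C_\eps\delta^{13/30}$. Integrating over $t\le\tau$ and adding the tails, we obtain $|\Tr Q(\Pi_1-\Pi_0)|\le C_\eps\delta^{2/5}$.

Let $E_1$ be the spectral part of $\Pi_1-\Pi_0$ on its $r$ eigenvalues of largest modulus (or on all of them, if there are fewer), and let $E_2$ be the rest. Apply the last bound separately to the positive and the negative part of $E_1$. Then use $\norm{E_2}_2^2\le\norm{E_2}_\op\norm{E_2}_1\le C\norm{E_1}_1/r$. This gives
\begin{equation}\label{eq:split}
\Pi_1-\Pi_0=E_1+E_2,\qquad\norm{E_1}_1\le C_\eps\delta^{2/5},\qquad\norm{E_2}_2\le C_\eps\delta^{1/5}/\sqrt b .
\end{equation}

\emph{Step 3: the normalization has little effect.} We claim that
\begin{equation}\label{eq:omega}
\gamma(\Omega_1-1)\le C\eps^{1/4},\qquad\norm{\Omega_1-\Omega_0}_1\le C\eps^{1/4}\norm\Delta_2 .
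\end{equation}
By \eqref{eq:loc} and \eqref{eq:mom}, $\E(\bar M_1-1)^2=\iint(e^{sG_1}-1)\,d\nu\,d\nu\le C\sqrt\eps$. Also,
\[
\Omega_1(x,y)-1=e^{-sG_1(x,y)}\,\E\big[M_1(x)M_1(y)(\bar M_1^{-1}-1)\big].
\]
The expectation is an inner product of random variables, so its $\gamma$-norm is at most $\sup_x\E[M_1(x)^2|\bar M_1^{-1}-1|]\le C\eps^{1/4}$. Since $\gamma(e^{\pm sG_u})\le e^{4s}$, the first claim follows.

For the second, we drop the index $u$ from $M_u$. If $Y_i=\int M\,d\nu_i$ for probability measures $\nu_i$, Gaussian integration by parts gives Kahane's formula
\[
\frac d{du}\E\Phi(Y)=\frac s2\sum_{i,j}\E\Big[\partial_i\partial_j\Phi(Y)\iint\Delta(z,z')M(z)M(z')\,d\nu_i(z)\,d\nu_j(z')\Big].
\]
(The first-order terms cancel against the derivative of $-\frac s2G_u(x,x)$.) Apply it to $\Phi=Y_1Y_2/Y_3$, with $\nu_1,\nu_2$ the point masses at $x,y$ and $\nu_3=\nu$. All terms are integrable by \eqref{eq:mom}. The terms with $\{i,j\}=\{1,2\}$ contribute $s\Delta\Pi_u$, which cancels the derivative of $e^{-sG_u}$ in $\Omega_u$. With $A(x)=\int\Delta(x,z)M(z)\,d\nu(z)$, we are left with
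\[
\frac d{du}\Omega_u(x,y)=se^{-sG_u(x,y)}\,\E\Big[M(x)M(y)\Big(\frac{\int AM\,d\nu}{\bar M^3}-\frac{A(x)+A(y)}{\bar M^2}\Big)\Big].
\]
The kernel inside the expectation is a sum of three rank-one kernels, and $|\int AM\,d\nu|\le2\norm{AM}_{L^2}$. By (F1), \eqref{eq:mom} and the Cauchy--Schwarz inequality,
\[
\Big\|\frac d{du}\Omega_u\Big\|_1\le C\,\E\big[\norm{AM}_{L^2}(\norm M_{L^2}+\norm M_{L^2}^2)\big]\le C\big(\E\norm{AM}_{L^2}^2\big)^{1/2}.
\]
Since $\int\Delta(x,z)\,d\nu(z)=0$, \eqref{eq:mom} shows that $\E[A(x)^2M(x)^2]$ equals
\[
e^{sG_u(x,x)}\iint\Delta(x,z)\Delta(x,z')\Big(e^{s[2G_u(x,z)+2G_u(x,z')+G_u(z,z')]}-1\Big)d\nu(z)\,d\nu(z').
\]
By \eqref{eq:loc}, the factor in parentheses has $L^2(\nu\otimes\nu)$-norm at most $C\sqrt\eps$. So the expression is at most $C\sqrt\eps\int\Delta(x,z)^2d\nu(z)$. Integrating in $x$ and using $\nu\le2P'$ gives $\E\norm{AM}_{L^2}^2\le C\sqrt\eps\norm\Delta_2^2$. Integrating in $u$ proves \eqref{eq:omega}.

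\emph{Step 4: conclusion.} By \eqref{eq:omega}, we can fix $\eps=\eps(s)$ so that $\gamma(\Omega_1-1)\le\frac12$ and $2e^{4s}\norm{\Omega_1-\Omega_0}_1\le\frac12se^{-4s}\norm\Delta_2$. The geometric series gives $\gamma(1/\Omega_1)\le2$. From $\Pi_u=e^{sG_u}\Omega_u$ and \eqref{eq:split},
\begin{equation}\label{eq:final}
e^{sG_1}-e^{sG_0}=\frac{E_1}{\Omega_1}+\frac{E_2}{\Omega_1}-\frac{e^{sG_0}(\Omega_1-\Omega_0)}{\Omega_1}.
\end{equation}
The left side has modulus at least $se^{-4s}|\Delta|$ pointwise. The last term has trace norm, and hence Hilbert--Schmidt norm, at most $\frac12se^{-4s}\norm\Delta_2$. Taking Hilbert--Schmidt norms yields $\norm\Delta_2\le C\delta^{1/5}$. Consequently, the first and last terms on the right of \eqref{eq:final} have trace norm at most $C\delta^{1/5}$. The middle term has Hilbert--Schmidt norm at most $C\delta^{1/5}/\sqrt b$.

Since $P\le2P'$, these bounds also hold with respect to $P$, up to a factor $2$. Apply Lemma~\ref{lem:transfer}(b) to the translated representations divided by $2$, with $f(z)=e^{4sz}$. It shows that $\Delta$ is $(C\delta^{1/5},C\delta^{1/5}/\sqrt b)$-small. Finally, let $J$ be the projection onto mean-zero functions in $L^2(P)$. As an operator, the difference of the original, centered Gram kernels is $J\Delta J$. It differs from $\Delta$ by $(I-J)\Delta+J\Delta(I-J)$. These two operators have rank at most one, so their sum has trace norm at most $2\norm\Delta_2\le C\delta^{1/5}$.
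\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

\begin{proof}[Proof of (i)]
Let $b$ be finite, and put $D=D_{1/b,K}$. Proposition~\ref{prop:converse}, Lemma~\ref{lem:transfer}(a) and Lemma~\ref{lem:small}(a) at $t=1/b$ give $D\le C\Gamma_b^{1/10}$. Letting $b\to\infty$ gives the same for $b=\infty$.

Conversely, Lemmas~\ref{lem:small}(b) and~\ref{lem:transfer}(b) show that $G_\phi-G_\psi$ is $(CD,CD/\sqrt b)$-small. By Lemma~\ref{lem:small}(a) and Theorem~\ref{thm:stitch},
\[
\Gamma_b\le\Lambda_b\le C\Big(\sqrt D+\frac D{\sqrt{bt}}+\sqrt{bt}\Big)\qquad(t>0).
\]
Take $t=D/b$, or let $t\to0$ if $D=0$. For $b=\infty$, the kernel $G_\phi-G_\psi$ is $(CD_{0,K},0)$-small. Letting $t\to0$ in Lemma~\ref{lem:small}(a) gives $D_{0,\lin}\le CD_{0,K}^{1/2}$, and Theorem~\ref{thm:stitch} applies again.
\end{proof}

\begin{proof}[Proof of (ii)]
Near a critical point, $f$ takes each value more than once. We build two power series with nonnegative coefficients that follow different branches there, and then realize them as Gram kernels.

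\emph{Step 1: the other branch.} Let $f'(z_0)=0$ with $|z_0|=r<1$. Since $f'>0$ on $(0,1]$, we can write $z_0=re^{2i\omega}$ with $0<\omega<\pi$. Locally, $f(z_0+w)-f(z_0)=\varphi(w)^m$, where $m\ge2$, $\varphi(0)=0$ and $\varphi'(0)\ne0$. The function $\iota(w)=\varphi^{-1}(e^{2\pi i/m}\varphi(w))=\sum_{j\ge1}\iota_jw^j$ has $\iota_1\ne1$ and satisfies
\begin{equation}\label{eq:branch}
f(z_0+\iota(w))=f(z_0+w).
\end{equation}
Fix $\eps>0$ so small that \eqref{eq:branch} holds for $|w|\le\eps$, that $\iota(\eps)\ne\eps$, and that $c_0=1-r-2\sum_j|\iota_j|\eps^j\ge2\eps$.

\emph{Step 2: two power series.} We work in the Banach algebra of complex power series in $z$, with $\norm{\cdot}$ the sum of the moduli of the coefficients. Limits are taken as $N\to\infty$. Put
\[
u_0(z)=\frac1N\sum_{j=1}^Nz^j,\qquad u_\pm(z)=u_0(e^{\mp i\omega}z).
\]
These have norm $1$, while $(z-1)u_0$ and $(z-e^{\pm i\omega})u_\pm$ have norm $2/N$. Since $1,e^{i\omega},e^{-i\omega}$ are distinct, the product of any two different ones among $u_0,u_+,u_-$ tends to zero. For instance, $(e^{i\omega}-1)u_0u_+=(z-1)u_0u_+-(z-e^{i\omega})u_+u_0$. Define
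\[
a=rz^2+c_0u_0+2\sum_{j\ge1}|\iota_j|\eps^ju_0^j,\qquad p=a+\eps u_++\eps u_-,\qquad q=a+\sum_{j\ge1}\eps^j\big(\iota_ju_+^j+\bar\iota_ju_-^j\big).
\]
The coefficients of $u_+^j$ and $u_-^j$ are conjugate, and their moduli are the coefficients of $u_0^j$. So $p$ and $q$ have nonnegative real coefficients, and $p(0)=q(0)=0$. Since $\norm a=a(1)=1$ and $u_\pm(1)\to0$, we have $\norm p=p(1)\to1$ and $\norm q=q(1)\to1$. Since $u_+(e^{i\omega})=1$ and $u_-(e^{i\omega})\to0$,
\begin{equation}\label{eq:far}
\norm{p-q}\ge|(p-q)(e^{i\omega})|\to|\eps-\iota(\eps)|>0 .
\end{equation}

Each of $p,q$ has the form $a+v_++v_-$, where $v_\pm$ is $u_\pm$ times an element of bounded norm. Hence $av_+=z_0v_++o(1)$, $av_-=\bar z_0v_-+o(1)$ and $v_+v_-=o(1)$. By induction on $j$,
\[
(a+v_++v_-)^j=a^j+\big[(z_0+v_+)^j-z_0^j\big]+\big[(\bar z_0+v_-)^j-\bar z_0^j\big]+o(1).
\]
Every element raised to a power here has norm at most $1+o(1)$, and $f$ has radius of convergence greater than $1$. So dominated convergence gives
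\[
f(a+v_++v_-)=f(a)+[f(z_0+v_+)-f(z_0)]+[f(\bar z_0+v_-)-f(\bar z_0)]+o(1).
\]
By \eqref{eq:branch} and its complex conjugate, the two brackets are the same for $p$ as for $q$. Therefore
\begin{equation}\label{eq:near}
\norm{f(p)-f(q)}\to0 .
\end{equation}

\emph{Step 3: two representations.} Let $P$ be uniform on $\{\pm1\}^n$, and put $Z(x,y)=\ip{x,y}/n$. For a real power series $v$, (F1) gives $\gamma(v(Z))\le\norm v$. Each Walsh function $\prod_{i\in S}x_i$ is an eigenfunction of the kernel $Z^j$. Its eigenvalue is the probability that $S$ is the set of indices occurring an odd number of times among $j$ uniform draws from $\{1,\dots,n\}$. As $n\to\infty$, this distribution concentrates on sets of size $j$, so different powers have asymptotically disjoint supports. For each fixed $v$ of finite norm, it follows that
\[
\norm{v(Z)}_1\to\norm v,\qquad m_v:=\iint v(Z)\,dP\,dP\to v(0)\qquad(n\to\infty).
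\]
Choose $n=n(N)$ so large that $m_p,m_q\to0$ and $\norm{(p-q)(Z)}_1\ge\norm{p-q}-o(1)$. For large $N$, the kernels
\[
\frac{p(Z)-m_p}{p(1)-m_p}\qquad\text{and}\qquad\frac{q(Z)-m_q}{q(1)-m_q}
\]
are positive semidefinite, have unit diagonal and annihilate constants. So they are the Gram kernels of centered unit-norm representations $\phi_N,\psi_N$. They differ from $p(Z)$ and $q(Z)$ by $o(1)$ in the norm $\gamma$, and $f$ is $\gamma$-Lipschitz on a ball of radius greater than $1$. By \eqref{eq:far}, \eqref{eq:near} and (F1),
\[
\norm{K_{\phi_N}-K_{\psi_N}}_1\to0,\qquad\liminf\norm{G_{\phi_N}-G_{\psi_N}}_1>0 .
\]
Lemma~\ref{lem:small}(a), with $\beta=0$ and $t\to0$, gives $D_{0,K}\to0$. Lemma~\ref{lem:small}(b), with $\lambda=0$, gives $\liminf D_{0,\lin}>0$. Part (i) for the linear kernel now yields $\liminf\Gamma_\infty>0$. It remains to choose a finite $b_N$ with $\Gamma_{b_N}\ge\Gamma_\infty/2$.
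\end{proof}

\subsection{Proofs of Corollaries \ref{cor:fixed} and \ref{cor:proc}}\label{pf:cor}

\begin{proof}
All eigenvalues of $\T_\phi,\T_\psi$ lie in $[0,f(1)]$. For fixed $\lambda$ and $b$, \eqref{eq:eig} and Lemma~\ref{lem:root} therefore show that $d_{\lambda,K}$ and $D_{1/b,K}$ are within constant factors of $\norm{K_\phi-K_\psi}_2$. The operator $S=S_{\phi,\lambda}-S_{\psi,\lambda}$ has $\norm S_1\le2f(1)/\lambda$, so $\norm S_\op^2\le\norm S_2^2\le2f(1)\norm S_\op/\lambda$. Corollary~\ref{cor:fixed} now follows from Theorem~\ref{thm:main}(i).

For the linear kernel, $\mathcal B(\T_\phi,\T_\psi)=\mathcal P$, since both squares equal $\E\norm\phi^2+\E\norm\psi^2-2\norm{\E\phi\psi^\top}_1$ \citep[see][]{harvey23}. By (F2) and Lemma~\ref{lem:root}, $\mathcal P/\sqrt3\le D_{0,\lin}\le2\sqrt2\,\mathcal P$. Corollary~\ref{cor:proc} follows from Theorem~\ref{thm:stitch} and from Theorem~\ref{thm:main}(i) for the linear kernel.
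\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}\label{pf:gauss}

\begin{proof}
Let $p_x$ be the density of $\phi(x)+\sigma\xi$, let $p=\int p_x\,dP(x)$, and let $Z$ have density $p$. The posterior density $\pi_\phi(x)=p_x(Z)/p(Z)$ satisfies
\[
\E\sqrt{\pi_\phi(x)\pi_\phi(y)}=\int\sqrt{p_xp_y}=K_\phi(x,y),\qquad
\E\,\pi_\phi(x)^2\le\int\!\Big(\int\frac{p_x^2}{p_y}\Big)dP(y)\le e^{4s},
\]
where we used Jensen's inequality. For $L>0$, let $\bar\pi_\phi$ be $\pi_\phi$ clipped to $[e^{-L},e^L]$, and let $\bar\T_\phi$ be the operator with kernel $\E\sqrt{\bar\pi_\phi(x)\bar\pi_\phi(y)}$. Use the same notation for $\psi$. Since $(\sqrt\pi-\sqrt{\bar\pi})^2\le e^{-L}(1+\pi^2)$, (F2) gives
\begin{equation}\label{eq:clip}
H_0(\T_\phi,\bar\T_\phi)\le2e^{2s-L/2},\qquad H_0(\T_\psi,\bar\T_\psi)\le2e^{2s-L/2}.
\end{equation}

Let $\mathcal Q\subset L^2(P)$ be the set of functions with values in $[e^{-L},e^L]$. For a bounded continuous $F:\mathcal Q\to\R$, put
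\[
\Psi_F(\pi)=\sup_{q\in\mathcal Q}\int\big(c(q)+\log q\big)\pi\,dP,\qquad c(q)=F(q)-\int q\,dP .
\]
This is the optimal posterior payoff of a decision problem with actions $q$. Actions with $c(q)<\sup c-2L$ can be discarded. The remaining payoffs $c(q)+\log q(x)$ lie in an interval of length $4L$. By separability, $\Psi_F$ is an increasing limit of maxima over finitely many of these actions. Hence
\begin{equation}\label{eq:psi}
|\E\Psi_F(\pi_\phi)-\E\Psi_F(\pi_\psi)|\le4L\delta .
\end{equation}

For $q\in\mathcal Q$, we have $(\pi-\bar\pi)\log(q/\bar\pi)\le0$ pointwise. Together with $\log y\le2(\sqrt y-1)$, this gives
\[
(\pi\log q-q)-(\pi\log\bar\pi-\bar\pi)\le-(\sqrt q-\sqrt{\bar\pi})^2 .
\]
So the supremum in $\Psi_0(\pi)$ is attained at $q=\bar\pi$, and
\[
F(\bar\pi)\le\Psi_F(\pi)-\Psi_0(\pi)\le\sup_{q\in\mathcal Q}\big[F(q)-\norm{\sqrt q-\sqrt{\bar\pi}}_{L^2}^2\big].
\]
Take $F(q)=\ip{\sqrt q,(I-B)\sqrt q}$, with $B$ bounded, positive and invertible. Completing the square bounds the right side by $\ip{\sqrt{\bar\pi},(B^{-1}-I)\sqrt{\bar\pi}}$. Use the lower bound for $\phi$, the upper bound for $\psi$, and \eqref{eq:psi} for both $\Psi_F$ and $\Psi_0$. We obtain
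\[
\Tr\big[(I-B)\bar\T_\phi+(I-B^{-1})\bar\T_\psi\big]\le8L\delta .
\]
By (F2), $H_0(\bar\T_\phi,\bar\T_\psi)\le4\sqrt{L\delta}$. With \eqref{eq:clip} and Lemma~\ref{lem:root}, this yields $D_{0,K}\le8\sqrt{L\delta}+8e^{2s-L/2}$. Choose $L=4s+\log(1/\delta)$, or let $L\to\infty$ if $\delta=0$.
\end{proof}

\end{document}
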